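# A Refinement Algorithm Reducing a Class of Nonlinear $P_0$ Complementarity Problems to the $P$-LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider box constrained complementarity problems whose function is composed of affine maps and black-box Lipschitz functions of at most $d$ variables each, where $d$ is fixed. The slopes of these functions lie in given polytopes, and every matrix obtained from such slopes by the chain rule is assumed to be a $P_0$-matrix. We propose an algorithm that reaches residual $\varepsilon$ by solving $P$-matrix linear complementarity problems ($P$-LCPs) exactly. The number and size of these problems, and all other work, are polynomial in the input length and $\log(1/\varepsilon)$. Hence this nonlinear class is polynomial-time Turing equivalent to the $P$-LCP. As a first application, problems with function $Mx+q+f(x)$, where $M$ is a $P_*(\kappa)$-matrix and $f$ is separable, nondecreasing and Lipschitz, are solved in time polynomial in $\kappa$, the input length and $\log(1/\varepsilon)$. As a second, simple stochastic games are polynomial-time Turing equivalent to deterministic mean payoff games.

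*Mathematics subject classification:* 90C33, 65K10, 68Q25, 91A15.

*Key words:* $P_0$ complementarity problem, Piecewise linear model, Finite termination, Polynomial reduction, Stochastic game.

## 1. Introduction

The $P_0$ property is the standard hypothesis of regularization and smoothing methods for complementarity problems. When the solution set is nonempty and bounded, these methods converge globally [9, 13, 21]. For linear problems one can also obtain an exact answer. Huang, Zhang and Han [14] combined smoothing and nonsmooth Newton steps to solve the $P_0$-LCP in finitely many steps under boundedness and nonsingularity assumptions, which every $P$-LCP satisfies. For $P_*(\kappa)$-matrices, an exact solution can be found in time polynomial in $\kappa$ and the input length [17, 18].

Many $P_0$ problems are nonlinear, including the smoothing equations themselves and the equations of diode and transistor networks [22]. It is natural to ask whether an exact linear solver suffices for them. Piecewise linear approximation on a uniform grid needs a number of pieces that is exponential in the number of correct digits. Newton linearization is fast only near a regular solution, and polynomial bounds for nonlinear interior point methods need special smoothness conditions and depend on $\kappa$ [15]. For separable convex minimization, Hochbaum and Shanthikumar [12] showed that logarithmically many linear programs suffice, with sizes depending on the subdeterminants of the constraint matrix. Their method shrinks a box around the iterate by means of a proximity theorem. For $P_0$ problems the proximity constants can be exponentially large, already for triangular matrices.

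In this paper, we consider the box constrained complementarity problem of finding $x\in X:=[l,u]\subset R^n$, where $l<u$, such that

$$r(x):=x-\Pi_X(x-F(x))=0. \tag{1.1}$$

Here $\Pi_X$ is the projection onto $X$. A point $x\in X$ with $\|r(x)\|\le\varepsilon$ is called an *$\varepsilon$-solution*. The function $F$ is given by a program

$$z_j=A_j\,(x,v_1,\dots,v_{j-1})+b_j\in R^d,\quad v_j=f_j(z_j)\quad(j=1,\dots,m),\qquad F(x)=A_0\,(x,v)+b_0, \tag{1.2}$$

with rational matrices $A_j$ and vectors $b_j$. Each $f_j:R^d\to R$ is known only through an oracle that evaluates it to a requested accuracy. We are also given the vertices of a rational polytope $Q_j\subset R^d$ such that $f_j$ *has slopes in $Q_j$*. This means that for all $z,z'$ there is $p\in Q_j$ with $f_j(z)-f_j(z')=p^T(z-z')$.

For $p=(p_1,\dots,p_m)\in Q:=Q_1\times\dots\times Q_m$, let $J(p)$ be the Jacobian of the affine map obtained from (1.2) by replacing each $f_j(z)$ with $p_j^Tz$.

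**Assumption 1.1.** *$J(p)$ is a $P_0$-matrix for every $p\in Q$.*

Equivalently, (1.2) defines a $P_0$-function for every choice of functions with slopes in $Q_1,\dots,Q_m$. This is stronger than asking that the single function $F$ be a $P_0$-function. The basic example, with $d=1$, is

$$F(x)=Mx+q+(f_1(x_1),\dots,f_n(x_n)), \tag{1.3}$$

where $M$ is a $P_0$-matrix and each $f_i$ is nondecreasing with a known Lipschitz constant. After restriction to a suitable box, (1.3) covers the network equations $f(x)+Ax=b$ of [22] with $A$ a $P_0$-matrix, weighted $P_0$-LCPs, and the smoothing equations of [14] at a fixed parameter in $(0,1)$.

We prove that, for fixed $d$ and under Assumption 1.1, an $\varepsilon$-solution can be computed in time polynomial in the input length and $\log(1/\varepsilon)$, given an exact solver for the $P$-LCP. For (1.3) the number of LCPs is linear in $\log(1/\varepsilon)$. We need no differentiability, no uniqueness or regularity of solutions, and no bound on $\kappa$. To our knowledge, this reduction and the following two consequences are new.

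- If $M$ in (1.3) is a $P_*(\kappa)$-matrix, the whole computation takes time polynomial in $\kappa$, the input length and $\log(1/\varepsilon)$.
- Simple stochastic games [7] reduce to deterministic mean payoff games. The opposite reduction is due to Zwick and Paterson [24], and the equivalence of the various turn-based stochastic games is due to Andersson and Miltersen [2]. We also reduce the approximation of Shapley's concurrent games [23] with a bounded number of actions to mean payoff games.

The algorithm keeps a piecewise linear model of each $f_j$, solves the model problem exactly, and samples $f_j$ at the dyadic roundings of its current argument at all scales. The iterates need not improve from one step to the next. Instead, the $P_0$ property forces every unsuccessful iteration to sample a new dyadic rounding of an argument at a fixed solution of the regularized problem. There are only polynomially many such roundings.

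Several ingredients have earlier sources. The counting principle is that of Clarkson [6], in which each round finds a member of an unknown optimal basis. It is related to the certificate argument of [3], and the corresponding combinatorial frameworks cover explicitly given $P$-matrix generalized LCPs and stochastic games [10, 11]. The models are McShane extensions [20]. Common dyadic intermediate points are used in the Lipschitz filters of [16]. For games, our models resemble Martin's auxiliary game [19], in which one player proposes values and the other chooses the successor. For max-norm contractions, polynomial query bounds without any restriction on $d$, but without a polynomial time bound, were obtained in [5].

The paper is arranged as follows. Section 2 constructs the models and states the algorithm. Section 3 bounds the number of iterations. Section 4 contains the applications.

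We use the following notation. The symbol $\|\cdot\|$ denotes the maximum norm and the induced matrix norm, $\mathbf 1$ is the vector of ones, and $t^+:=\max\{t,0\}$. We write $(x,v)$ for the column obtained by stacking $x$ and $v$. The support function of $Q_j$ is $h_j(y):=\max_{p\in Q_j}p^Ty$. It is subadditive, and $f_j$ has slopes in $Q_j$ if and only if

$$f_j(z)-f_j(z')\le h_j(z-z')\quad\text{for all } z,z'. \tag{1.4}$$

The input length $L$ is the total binary length of $l,u,A_j,b_j$, the vertices of the $Q_j$, and given upper bounds on the $|f_j(0)|$. The tolerance $\varepsilon\le1$ is a power of $1/2$, and $d$ is a constant. Time bounds include writing each oracle query and reading its answer.

## 2. Algorithm Description

Let $\eta=2^{-s}$, where the positive integer $s$ will be chosen below. For a rational point $w$, the oracle provides a multiple $a_j(w)$ of $\eta/2$ such that

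$$f_j(w)-\eta\le a_j(w)\le f_j(w).$$

Given a finite sample set $S_j\subset R^d$ containing $0$, define the model

$$\hat f_j(z):=\max_{w\in S_j}\{a_j(w)-h_j(w-z)\}=\max_{w\in S_j}\ \min_{p\text{ vertex of }Q_j}\{a_j(w)+p^T(z-w)\}. \tag{2.1}$$

**Lemma 2.1.** *The function $\hat f_j$ has slopes in $Q_j$. Moreover, $\hat f_j\le f_j$ and $|\hat f_j(0)-f_j(0)|\le\eta$.*

*Proof.* Subadditivity gives $h_j(w-z')-h_j(w-z)\le h_j(z-z')$ for every $w$, so $\hat f_j$ satisfies (1.4). The inequality $\hat f_j\le f_j$ follows from (1.4) for $f_j$. Finally, $\hat f_j(0)\ge a_j(0)\ge f_j(0)-\eta$. $\square$

Let $\hat F$ be defined by (1.2) with $\hat f_j$ in place of $f_j$. For rational $\mu>0$, the *model problem* is

$$\hat r(x):=x-\Pi_X\big(x-\hat F(x)-\mu x\big)=0. \tag{2.2}$$

The passage from piecewise linear equations to LCPs is standard (see, for example, [4]). We give the details in order to verify the $P$ property.

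**Lemma 2.2.** *Suppose that Assumption 1.1 holds. Then (2.2) can be transformed in polynomial time into an equivalent LCP with a $P$-matrix. In particular, (2.2) has a unique solution, which is rational and has polynomial length.*

*Proof.* By (2.1), $\hat r$ is computed by affine operations and by maxima and minima of two numbers. Write

$$\max\{a,b\}=a+(b-a)^+,\qquad \min\{a,b\}=a-(a-b)^+.$$

List the positive parts as $\lambda_k=y_k^+$ in their order of evaluation. Then

$$y=Cx+W\lambda+c,\qquad \hat r(x)=Gx+E\lambda+g,$$

where $W$ is strictly lower triangular. All coefficients are computable in polynomial time.

For an index set $\alpha$, replace $y_k^+$ by $y_k$ for $k\in\alpha$ and by $0$ for $k\notin\alpha$. This turns $\hat r$ into an affine map with Jacobian

$$G^\alpha=G+E_{\cdot\alpha}(I-W_{\alpha\alpha})^{-1}C_{\alpha\cdot}.$$

Under this replacement, each maximum or minimum returns a fixed one of its two arguments. Hence each $\hat f_j$ becomes an affine function whose gradient is a vertex $p_j$ of $Q_j$. Each component of $\Pi_X$ returns either a constant or its argument. So the $i$th row of $G^\alpha$ is the $i$th row of either $I$ or $J(p)+\mu I$.

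It follows that $\det G^\alpha$ is $1$ or a principal minor of $J(p)+\mu I$, and it is positive by Assumption 1.1. In particular, $\det G=\det G^\emptyset>0$.

We may therefore eliminate $x=-G^{-1}(E\lambda+g)$. The condition $\lambda=y^+$ becomes

$$\lambda\ge0,\qquad \hat M\lambda+\hat q\ge0,\qquad \lambda^T(\hat M\lambda+\hat q)=0,$$

where $\hat M=I-W+CG^{-1}E$ and $\hat q=CG^{-1}g-c$. Taking Schur complements in two ways gives

$$\det G\cdot\det\hat M_{\alpha\alpha}=\det\begin{pmatrix}G&E_{\cdot\alpha}\\-C_{\alpha\cdot}&I-W_{\alpha\alpha}\end{pmatrix}=\det G^\alpha>0.$$

Thus $\hat M$ is a $P$-matrix. The LCP then has a unique solution, which is a basic solution [8]. $\square$

The samples will be taken in coordinate systems adapted to $Q_j$.

**Lemma 2.3.** *For fixed $d$, one can compute in polynomial time a set $\mathcal B_j$ of nonsingular integer $d\times d$ matrices with the following property. Every $y\in R^d$ can be written as $y=B\xi$ with $B\in\mathcal B_j$ so that*

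$$h_j(B\zeta)+h_j(y-B\zeta)=h_j(y) \tag{2.3}$$

*whenever each $\zeta_t$ lies between $0$ and $\xi_t$. If $Q_j$ is a box, one may take $\mathcal B_j=\{I\}$.*

*Proof.* Consider the coordinate hyperplanes and the hyperplanes $(p-p')^\perp$, where $p\ne p'$ are vertices of $Q_j$. They divide $R^d$ into full-dimensional pointed cones, and $h_j$ is linear on each cone. Choose a nonzero integer vector on every line that is the intersection of $d-1$ of these hyperplanes. For $d=1$, choose the number $1$. Let $\mathcal B_j$ consist of all nonsingular matrices whose columns are among the chosen vectors.

By Carathéodory's theorem, $y$ is a nonnegative combination of $d$ linearly independent extreme directions of one of the cones. Up to sign and scaling, these are the columns of some $B\in\mathcal B_j$. Both $B\zeta$ and $y-B\zeta$ then belong to that cone, which proves (2.3). If $Q_j$ is a box, $h_j$ is linear on each orthant. $\square$

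Next we fix an integer $K\ge2$ with the following properties.

- **(K1)** $\|x\|\le K$ for $x\in X$, and $\|J(p)\|\le K$ for $p\in Q$.
- **(K2)** $h_j(B\zeta)\le K\|\zeta\|$ for all $j$, all $B\in\mathcal B_j$ and all $\zeta$.
- **(K3)** Run (1.2) at $x\in X$ with any functions $g_j$ in place of $f_j$, where $g_j$ has slopes in $Q_j$ and $|g_j(0)-f_j(0)|\le1$. Then $\|B^{-1}z_j\|\le K$ for all $j$ and all $B\in\mathcal B_j$.
- **(K4)** Let $(x,v)$ and $(x',v')$ be arbitrary, with arguments $z_j,z_j'$ formed as in (1.2). If $|v_j-v_j'-p_j^T(z_j-z_j')|\le\delta$ for some $p\in Q$ and all $j$, then
$$\|A_0\,(x-x',v-v')-J(p)(x-x')\|\le K\delta.$$

Each line of (1.2) increases a bound on the values or the errors by a factor of at most $2^{O(L)}$. So such a $K$, with $\log K=O((m+1)L)$, is obtained in polynomial time by one pass through the program.

For $t\in R$, let $D(t)$ be the set of its dyadic roundings,

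$$D(t):=\{\,2^k\lfloor t/2^k\rfloor,\ 2^k\lceil t/2^k\rceil\ :\ k=-s,\dots,s\,\}.$$

For $z\in R^d$, put

$$H_j(z):=\{\,B\omega\ :\ B\in\mathcal B_j,\ \ \omega_t\in D((B^{-1}z)_t)\text{ for }t=1,\dots,d\,\}.$$

Clearly

$$|H_j(z)|\le|\mathcal B_j|\,(4s+2)^d. \tag{2.4}$$

We can now state the algorithm.

**Algorithm 2.1.** *(A dyadic refinement method)*

**Step 0.** (Initialization) Set $\mu:=\varepsilon/(4K)$. Let $s$ be the least integer such that $\eta=2^{-s}$ satisfies

$$9nK^3(K/\mu)^n\,\eta\le\varepsilon/4. \tag{2.5}$$

Set $S_j:=\{0\}$ for all $j$, and $k:=0$.

**Step 1.** (Exact Linear Step) Solve (2.2) exactly by means of Lemma 2.2, and call the solution $x^k$. Let $z_1^k,\dots,z_m^k$ be the arguments that occur in the evaluation of $\hat F(x^k)$.

**Step 2.** (Termination Criterion) Compute a vector $\tilde r$ with $\|\tilde r-r(x^k)\|\le\varepsilon/4$. If $\|\tilde r\|\le3\varepsilon/4$, return $x^k$.

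**Step 3.** (Refinement Step) Set $S_j:=S_j\cup H_j(z_j^k)$ for all $j$. Set $k:=k+1$ and go to Step 1.

**Remark 2.1.** (i) A returned point lies in $X$ by (2.2), and it is an $\varepsilon$-solution by Step 2.

(ii) For Step 2 it suffices to run (1.2) at $x^k$ with the oracle values $a_j$ in place of $f_j$. By (K4), the error is at most $K\eta\le\varepsilon/4$.

(iii) Any exact $P$-LCP solver can be used in Step 1, for instance the hybrid algorithm of [14] or Lemke's method [8].

(iv) Samples are never discarded, and the box $X$ is never shrunk.

(v) By (2.5), we have $2^s>K$ and $s=O(n\log(K/\varepsilon))$.

## 3. Finite Termination Analysis

In this section, we show that Algorithm 2.1 stops after polynomially many iterations. We begin with a property of dyadic roundings.

**Lemma 3.1.** *If $-2^s<t\le t'<2^s$, then $D(t)\cap D(t')$ contains a point within distance $\eta$ of the interval $[t,t']$.*

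*Proof.* If $[t,t']$ contains no multiple of $\eta$, take $\eta\lfloor t/\eta\rfloor=\eta\lfloor t'/\eta\rfloor$.

Otherwise, let $k\le s$ be the largest integer such that $[t,t']$ contains a multiple $\omega$ of $2^k$. This multiple is unique. Indeed, for $k=s$ it must be $0$, and for $k<s$ one of any two consecutive multiples of $2^k$ is a multiple of $2^{k+1}$. Hence $\omega=2^k\lceil t/2^k\rceil=2^k\lfloor t'/2^k\rfloor$. $\square$

The next lemma compares the model at one point with the true function at another point, which may be far away. The model need not be accurate at either point.

**Lemma 3.2.** *Suppose that (K2) holds and $2^s>K$. Let $z,z'$ satisfy $\|B^{-1}z\|\le K$ and $\|B^{-1}z'\|\le K$ for all $B\in\mathcal B_j$. If $H_j(z)\cap H_j(z')\subseteq S_j$, then*

$$-h_j(z'-z)-3K\eta\ \le\ \hat f_j(z)-f_j(z')\ \le\ h_j(z-z'). \tag{3.1}$$

*Consequently, there is $p_j\in Q_j$ with $|\hat f_j(z)-f_j(z')-p_j^T(z-z')|\le3K\eta$.*

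*Proof.* We omit the index $j$. The upper bound follows from $\hat f\le f$ and (1.4).

For the lower bound, choose $B$ by Lemma 2.3 for $y=z'-z$. Apply Lemma 3.1 to each coordinate of $B^{-1}z$ and $B^{-1}z'$. This gives a point $w=B\omega\in H(z)\cap H(z')\subseteq S$. It also gives a point $\bar w=B\bar\omega$ with $\|\omega-\bar\omega\|\le\eta$, where $\bar\omega$ lies coordinatewise between $B^{-1}z$ and $B^{-1}z'$.

By subadditivity, (K2) and (2.3),

$$h(w-z)+h(z'-w)\le h(\bar w-z)+h(z'-\bar w)+2K\eta=h(z'-z)+2K\eta.$$

Since $w\in S$, it follows from (2.1) and (1.4) that

$$\begin{aligned}\hat f(z)&\ge f(w)-\eta-h(w-z)\\&\ge f(z')-h(z'-w)-h(w-z)-\eta\\&\ge f(z')-h(z'-z)-3K\eta.\end{aligned}$$

The last assertion holds because $p^T(z-z')$ ranges over $[-h(z'-z),\,h(z-z')]$ as $p$ ranges over the polytope. $\square$

We also need an error bound. Its constant is exponentially large, but only its logarithm enters the iteration count.

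**Lemma 3.3.** *Let $J$ be an $n\times n$ $P_0$-matrix with $\|J\|\le K$, and let $0<\mu\le1\le K$. If $\Delta,e\in R^n$ satisfy*

$$\Delta_i\,(J\Delta+\mu\Delta+e)_i\le0\qquad(i=1,\dots,n),$$

*then $\|\Delta\|\le n(K/\mu)^n\|e\|$.*

*Proof.* Renumber the coordinates so that $|\Delta_1|\le\dots\le|\Delta_n|$, and put $\Delta_0:=0$. Fix $k$ with $\Delta_k\neq0$, and let $\alpha=\{k,\dots,n\}$.

Since $J_{\alpha\alpha}$ is a $P_0$-matrix, there is $i\in\alpha$ with $\Delta_i(J_{\alpha\alpha}\Delta_\alpha)_i\ge0$ (see [8, Theorem 3.4.2]). For this $i$, the hypothesis gives $\mu\Delta_i^2\le|\Delta_i|\,(\|e\|+K|\Delta_{k-1}|)$. Hence

$$\mu|\Delta_k|\le\|e\|+K|\Delta_{k-1}|.$$

This inequality also holds when $\Delta_k=0$. By induction,

$$|\Delta_n|\le\frac{\|e\|}{\mu}\sum_{k=0}^{n-1}(K/\mu)^k\le n(K/\mu)^n\|e\|.\qquad\square$$

We are now ready for the main result.

**Theorem 3.4.** *Suppose that Assumption 1.1 holds. Then Algorithm 2.1 returns an $\varepsilon$-solution of (1.1) after solving at most*

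$$1+(4s+2)^d\sum_{j=1}^m|\mathcal B_j| \tag{3.2}$$

*$P$-LCPs, where $s=O(n\log(K/\varepsilon))$. For fixed $d$, the sizes of these LCPs, the number and accuracy of the oracle calls, and the time for all other operations are polynomial in $L$ and $\log(1/\varepsilon)$.*

*Proof.* By Brouwer's theorem, there is $x^*\in X$ with

$$x^*=\Pi_X(x^*-F(x^*)-\mu x^*). \tag{3.3}$$

Fix such a point, and let $z_1^*,\dots,z_m^*$ be the arguments in the evaluation of $F(x^*)$. By Lemma 2.1 and (K3), the points $z_j^k$ and $z_j^*$ satisfy the norm bounds of Lemma 3.2.

Call iteration $k$ *productive* if, at its start, there is an index $j$ with

$$H_j(z_j^k)\cap H_j(z_j^*)\not\subseteq S_j.$$

In a productive iteration, Step 3 increases the integer $\sum_j|S_j\cap H_j(z_j^*)|$. By (2.4), this integer never exceeds $(4s+2)^d\sum_j|\mathcal B_j|$. To prove (3.2), it therefore suffices to show that the algorithm stops in any iteration that is not productive.

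Let $k$ be such an iteration, and put $\Delta:=x^k-x^*$. Lemma 3.2 applies to the pair $z_j^k,z_j^*$ for every $j$. By (K4), there is $p\in Q$ such that

$$\hat F(x^k)-F(x^*)=J(p)\Delta+e,\qquad\|e\|\le3K^2\eta. \tag{3.4}$$

Since $X$ is a box, (2.2) and (3.3) give, for every $i$,

$$(x_i^*-x_i^k)\big(\hat F_i(x^k)+\mu x_i^k\big)\ge0,\qquad (x_i^k-x_i^*)\big(F_i(x^*)+\mu x_i^*\big)\ge0.$$

Adding these inequalities and using (3.4), we obtain $\Delta_i(J(p)\Delta+\mu\Delta+e)_i\le0$. By Assumption 1.1 and Lemma 3.3,

$$\|\Delta\|\le3nK^2(K/\mu)^n\eta.$$

By (K1) and (K4) with $\delta=0$, the function $F$ is $K$-Lipschitz, so $r$ is $3K$-Lipschitz. Also, (3.3) gives $\|r(x^*)\|\le\mu\|x^*\|\le\varepsilon/4$. Together with (2.5), this yields

$$\|r(x^k)\|\le\varepsilon/4+3K\|\Delta\|\le\varepsilon/2.$$

Thus the criterion in Step 2 is met, and (3.2) follows.

It remains to bound the work. Every sample has the form $B\omega$, where the entries of $\omega$ are multiples of $2^{-s}$ of absolute value at most $2^s$. So the samples and their oracle values have polynomial length, uniformly in $k$. Their number is polynomial by (2.4) and (3.2). The remaining claims follow from Lemmas 2.2 and 2.3 and Remark 2.1(ii). $\square$

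For the separable problem (1.3) we have $d=1$, $m=n$ and $|\mathcal B_j|=1$. In this case (3.2) is $O(n^2\log(K/\varepsilon))$.

**Corollary 3.5.** *Fix $d$. Consider problems (1.1)–(1.2) that satisfy Assumption 1.1 and whose oracles run in polynomial time. Computing an $\varepsilon$-solution, with $\varepsilon$ given in binary, is polynomial-time Turing equivalent to solving rational $P$-LCPs exactly.*

*Proof.* One direction is Theorem 3.4.

Conversely, let $\bar x$ solve the LCP with a rational $P$-matrix $M$ and vector $q$. By Cramer's rule, we can compute a box $X=[0,u]$ containing $\bar x$ and a bound on the denominators of $\bar x$, both of polynomial length. Since the principal minors of $M$ are positive rationals of polynomial length, we can also compute $\mu_0\in(0,1]$ of polynomial length such that $M-\mu_0I$ is a $P_0$-matrix.

Let $x$ be an $\varepsilon$-solution for $F(x)=Mx+q$. Put $x':=x-r(x)=\Pi_X(x-F(x))$ and $\Delta:=x'-\bar x$. The projection inequalities at $x'$ and $\bar x$ give

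$$\Delta_i\big(M\Delta+(M-I)r(x)\big)_i\le0\qquad(i=1,\dots,n).$$

Lemma 3.3 with $J=M-\mu_0I$ shows that $\|\Delta\|\le2^{\mathrm{poly}(L)}\varepsilon$. For a suitable $\varepsilon$ of polynomial length, continued fractions recover $\bar x$ from $x'$. $\square$

## 4. Applications

In this section we consider two classes for which Step 1 needs less than a general $P$-LCP solver.

A matrix $M$ is a $P_*(\kappa)$-matrix if

$$y^TMy+4\kappa\sum_i\big(y_i(My)_i\big)^+\ge0\quad\text{for all }y. \tag{4.1}$$

Such matrices are $P_0$-matrices. A solvable rational LCP with a $P_*(\kappa)$-matrix can be solved exactly in time polynomial in $\kappa$ and its length ([17]; see also [18, Theorem 1.2]).

**Theorem 4.1.** *Let $F$ be given by (1.3), where $M$ is a $P_*(\kappa)$-matrix and each $f_i$ is nondecreasing with a given Lipschitz constant. Then an $\varepsilon$-solution of (1.1) can be computed in time, and with a number of oracle calls, polynomial in $\kappa$, $L$ and $\log(1/\varepsilon)$.*

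*Proof.* Here $J(p)=M+\mathrm{diag}(p)$ with $p\ge0$, so Assumption 1.1 holds. By Theorem 3.4, it suffices to solve (2.2) by means of a $P_*(\kappa)$-LCP of polynomial size.

The function $g_i(t):=\hat f_i(t)+\mu t$ is strictly increasing and has polynomially many linear pieces. Let $l_i=t_{i0}<t_{i1}<\dots<t_{i\nu_i}=u_i$ be the endpoints of its pieces on $[l_i,u_i]$, and let $\sigma_{ik}>0$ be its slope on $[t_{i,k-1},t_{ik}]$. Introduce variables $\xi_{ik}\in[0,t_{ik}-t_{i,k-1}]$ and put $x_i=l_i+\sum_k\xi_{ik}$. Consider the box constrained problem in $\xi$ with the affine function

$$\Phi_{ik}(\xi):=(Mx+q)_i+g_i(t_{i,k-1})+\sigma_{ik}\xi_{ik}.$$

It has a solution because the box is compact.

At a solution, the pieces are filled in order. Indeed, suppose that $k<k'$, that $\xi_{ik}$ is below its upper bound, and that $\xi_{ik'}>0$. Then $\Phi_{ik}\ge0\ge\Phi_{ik'}$, whereas strict monotonicity of $g_i$ gives $\Phi_{ik}<\Phi_{ik'}$.

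If $x_i<u_i$, the first piece that is not full therefore shows that $(Mx+q)_i+g_i(x_i)\ge0$. If $x_i>l_i$, the last piece that is not empty shows the reverse inequality. Hence $x$ solves (2.2).

With multipliers $\lambda$ for the upper bounds, the problem in $\xi$ is an LCP with matrix

$$\tilde M=\begin{pmatrix}\Phi'&I\\-I&0\end{pmatrix},$$

where $\Phi'$ is the Jacobian of $\Phi$. For an arbitrary vector $(\xi,\lambda)$, put $y_i=\sum_k\xi_{ik}$. Group the componentwise products of $(\xi,\lambda)$ and $\tilde M\,(\xi,\lambda)$ according to the index $i$. The $i$th group sums to

$$y_i(My)_i+\sum_k\sigma_{ik}\xi_{ik}^2\ \ge\ y_i(My)_i.$$

So each of the two terms in (4.1) is at least as large for $\tilde M$ at $(\xi,\lambda)$ as for $M$ at $y$. Thus $\tilde M$ is a $P_*(\kappa)$-matrix. $\square$

Our second class has $F(x)=x-T(x)$, where $T$ is order preserving and nonexpansive.

In a *mean payoff game*, two players move a token along the arcs of a finite digraph with integer weights. The problem is to decide whether the maximizing player can keep the long-run average weight nonnegative. We use the following known fact [1]: solvability over $R$ of a finite system of inequalities

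$$y_i\le\max_{k\in I}\,(y_k+c_k), \tag{4.2}$$

where the index $i$, the set $I$ and the rational constants $c_k$ depend on the inequality, reduces in polynomial time to mean payoff games.

**Theorem 4.2.** *Fix $d$. Let $T:[0,1]^n\to[0,1]^n$ be order preserving and nonexpansive in the maximum norm. Suppose that each $T_i$ is given by an oracle and depends on at most $d$ specified variables. Then, given an oracle for mean payoff games, a point $x\in[0,1]^n$ with $\|T(x)-x\|\le\varepsilon$ can be computed in time polynomial in $n$ and $\log(1/\varepsilon)$.*

*Proof.* Extend $T$ to $R^n$ by first projecting onto the cube. Put $\theta:=\varepsilon/4$ and $U:=(1-\theta)T$. Write $U_i(x)=f_i(z_i)$, where $z_i\in R^d$ lists the variables of $T_i$, with repetitions if necessary.

Since $f_i$ is order preserving and nonexpansive, it satisfies (1.4) with

$$h(y)=\max\{0,y_1,\dots,y_d\}.$$

This is the support function of the simplex spanned by $0$ and the unit vectors. Let $\mathcal B$ be given by Lemma 2.3 for this simplex. Choose a constant $K\ge2$ such that (K2) holds and $\|B^{-1}\|\le K$ for $B\in\mathcal B$. Let $s$ be the least integer such that $\eta=2^{-s}$ satisfies $4K\eta\le\theta^2$.

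We run Algorithm 2.1 with this $s$ and with $r(x)=x-T(x)$. In Step 1, we now take for $x^k$ a fixed point of

$$\hat U_i(x):=\max\{0,\hat f_i(z_i)\}\qquad(i=1,\dots,n).$$

The map $\hat U$ is order preserving, and $0\le\hat U\le U\le\mathbf 1$.

*Implementation of Step 1.* Consider the following system in the variables $x_0$, $x_1,\dots,x_n$ and $y_{iw}$ ($w\in S_i$):

$$x_i\le\max\Big\{x_0,\ \max_{w\in S_i}y_{iw}\Big\},\qquad y_{iw}\le x_0+a_i(w),\qquad y_{iw}\le(z_i)_t-w_t+a_i(w)\quad(t=1,\dots,d).$$

It has the form (4.2), and it is invariant under adding a constant to all variables. With $x_0=0$, its solutions project onto $\{x:x\le\hat U(x)\}$. By Tarski's theorem, this set has a greatest element $\bar x\in[0,1]^n$, which is a fixed point of $\hat U$.

All constants in the system are multiples of $\eta/2$, so rounding a solution up to multiples of $\eta/2$ gives another solution. Hence the entries of $\bar x$ are such multiples. Moreover, $\bar x_i\ge\tau$ if and only if the system remains solvable after adding $x_0\le x_i-\tau$. Bisection therefore finds $\bar x$ with $O(ns)$ solvability tests.

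*Number of iterations.* Let $x^*$ and $x^\circ$ be the fixed points of the $(1-\theta)$-contractions $U$ and $U-\theta^2\mathbf 1$, respectively. Then $\|x^*-x^\circ\|\le\theta$ and $\|x^\circ\|\le1$. Since $x^k\le U(x^k)$, iterating $U$ gives

$$x^k\le U(x^k)\le x^*. \tag{4.3}$$

Define productive iterations as in the proof of Theorem 3.4, using the arguments $z_i^\circ$ at $x^\circ$. As there, only polynomially many productive iterations reach Step 3.

Let iteration $k$ be not productive. Suppose that $\delta:=\max_i(x_i^\circ-x_i^k)$ is positive and is attained at $i$. Then $h(z_i^\circ-z_i^k)\le\delta$, and (3.1) gives

$$x_i^k\ge\hat f_i(z_i^k)\ge f_i(z_i^\circ)-\delta-3K\eta=x_i^\circ+\theta^2-\delta-3K\eta>x_i^k.$$

This contradiction shows that $x^\circ\le x^k$. By (4.3), we get $\|U(x^k)-x^k\|\le\theta$. Hence $\|T(x^k)-x^k\|\le2\theta=\varepsilon/2$, and the algorithm stops. The number and length of the samples are bounded as in Theorem 3.4. $\square$

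A *simple stochastic game* has two terminals, with payoffs $0$ and $1$, and $n$ further vertices with two successors each. At each of these vertices the successor is chosen by a maximizing player, by a minimizing player, or by a fair coin. The value of a vertex is the probability of reaching the terminal $1$ under optimal play.

A *Shapley game* has $n$ states, at which the two players choose actions $a,b$ simultaneously. Its data are rational rewards $\rho_{iab}\in[0,1]$, transition distributions $\pi_{iab}$, and a discount factor $\gamma\in(0,1)$, all given in binary. Its normalized value vector is the fixed point of the $\gamma$-contraction

$$\Psi_i(x)=\operatorname{val}\big[(1-\gamma)\rho_{iab}+\gamma\,\pi_{iab}^Tx\big]_{a,b},$$

where $\operatorname{val}$ denotes the value of a matrix game [23].

**Corollary 4.3.** (i) *Computing the exact values of simple stochastic games is polynomial-time Turing equivalent to solving mean payoff games.*

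(ii) *Fix $c$. For Shapley games with at most $c$ actions per player at each state, computing the values to within $\varepsilon$ reduces to mean payoff games in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* We first prove (i). Mean payoff games reduce to simple stochastic games by [24].

For the converse, Condon's reduction [7] (see also [2]) allows us to assume that a terminal is reached with probability one under every pair of positional strategies. The value vector $x^*$ is then the unique fixed point of the map $T$ whose components are the maximum, minimum or average of the two successor values. Its entries are rationals with denominators at most $4^n$, by Cramer's rule. The map $T$ satisfies the hypotheses of Theorem 4.2 with $d=2$.

Let $\|T(x)-x\|\le\varepsilon$. At each maximizing vertex choose the successor that is best for $x$, and at each minimizing vertex choose the successor that is best for $x^*$. Let $P$ be the resulting transition matrix on the nonterminal vertices. Then

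$$x-x^*\le P(x-x^*)+\varepsilon\mathbf 1.$$

From any vertex, a terminal is reached within $n$ steps with probability at least $2^{-n}$. Hence $(I-P)^{-1}$ is nonnegative and has norm at most $n2^n$, so $x-x^*\le n2^n\varepsilon\mathbf 1$. The same argument with $x$ and $x^*$ exchanged gives $\|x-x^*\|\le n2^n\varepsilon$. For $\varepsilon=2^{-7n}$, continued fractions recover $x^*$ exactly.

Next we prove (ii). Compute each expectation $\pi_{iab}^Tx$ by a chain of at most $n$ convex combinations of two terms, and give each intermediate result its own variable. Let $T$ update each new variable by its convex combination, and update $x_i$ by the matrix game value formed from the last variables of its chains.

The value of a matrix game is order preserving and nonexpansive in the entries, and it is computable by linear programming. So Theorem 4.2 applies with $d=\max\{2,c^2\}$. If a point has residual at most $\varepsilon'$ for $T$, its state variables satisfy $\|\Psi(x)-x\|\le(n+1)\varepsilon'$. They are therefore within $(n+1)\varepsilon'/(1-\gamma)$ of the value vector. It suffices to take $\varepsilon'\le(1-\gamma)\varepsilon/(n+1)$. $\square$

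We close with some observations on the scope of these results.

- Corollaries 3.5 and 4.3 are reductions. They do not give polynomial algorithms for the $P$-LCP or for mean payoff games. They show that any such algorithm would also solve the corresponding nonlinear or stochastic problems in polynomial time.
- The polynomial bound on function evaluations in Theorem 3.4 holds whatever the cost of solving the LCPs.
- The bound (3.2) is exponential in $d$. We do not know whether a polynomial reduction exists for unbounded $d$, or for Shapley games with arbitrarily many actions.
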